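# A Short Fourier Proof of the Convergence Rate for Projection Density Estimation with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wager [2014] estimates a Gaussian mixture density by projecting the empirical distribution onto the set of all such mixtures. His main theorem states that, under tail conditions, the estimator converges at a quasi-parametric rate whether or not the model is correct. We give a proof that uses no empirical process theory. Convexity and Fourier inversion bound the loss by an explicit integral involving the empirical characteristic function, and the only probabilistic input is the variance of a sample mean. The argument applies to every sampling distribution. It bounds the mean squared $L_2$ distance to the population projection by $(1+o(1))\sqrt{\log n}/(\pi n)$, which is the minimax order.

**Keywords:** characteristic function, convex projection, minimum distance estimator, mixture model, model mis-specification.

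## 1 Introduction

Suppose that we see independent observations $X_i=\mu_i+\varepsilon_i$, $1\le i\le n$, where $\mu_i$ has an unknown distribution $G$ and $\varepsilon_i$ is standard normal noise independent of $\mu_i$. The observations then have density $(\varphi*G)(x)=\int\varphi(x-\mu)\,G(d\mu)$, with $\varphi$ the standard normal density. Estimating this density is a basic step in empirical Bayes analysis.

Wager [2014] proposed to do so by least squares. Let $\mathcal D$ be the set of nonnegative measures on $\mathbb R$ of mass at most one, and consider the convex set of continuous functions

$$\mathcal E=\{\varphi*G: G\in\mathcal D\}.$$

For a finite signed measure $\psi$, write $\langle\psi,f\rangle=\int f\,d\psi$. We identify an integrable function with the measure that has it as a density. The projection of $\psi$ onto $\mathcal E$ is

$$P\psi=\operatorname{argmin}_{f\in\mathcal E}\Delta_\psi(f),\qquad \Delta_\psi(f)=\|f\|_2^2-2\langle\psi,f\rangle. \tag{1}$$

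The minimizer exists and is unique (Proposition A.1). The non-linear projection estimator is $\hat f_{NLP}=PF_n$, where $F_n$ is the empirical distribution of the sample.

Wager's main result is the following (Theorems 2.5 and 2.6; we use the numbering of the February 2013 preprint). Let the $X_i$ be drawn independently from a bounded density $f_0$ whose tails decay faster than every power of $|x|$. Then, for every $\alpha>0$,

$$n^{\frac1{2(1+\alpha)}}\,\|\hat f_{NLP}-Pf_0\|_2\to0\quad\text{in probability}. \tag{2}$$

If the model is correct, then $Pf_0=f_0$. If the tail condition is weakened to a finite mean, the estimator is still consistent for $Pf_0$.

This paper derives these statements from one deterministic inequality, Lemma 2.1, by taking its expectation. Boundedness and tail conditions on $f_0$ turn out to be unnecessary. The proof of (2) consists of the first three items of the appendix. The remaining two items show that the same inequality also gives Wager's continuity results and his rate for non-Gaussian noise.

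### 1.1 Related Methods

The original proof of (2) has three stages: a bracketing entropy bound for smooth functions on the line, a maximal inequality for the localized empirical process, and a peeling argument over dyadic shells. The first two rest on Example 19.9 and Lemma 19.36 of van der Vaart [2000], and the tail condition enters through the entropy bound. Consistency under a finite mean is proved separately, through a theorem on the stability of $P$ under smoothing. The proof of that stability theorem already uses, in a qualitative way, the two properties of $\mathcal E$ on which we rely: convexity and the Gaussian decay of Fourier transforms.

The closest later work we know of is by Nguyen et al. [2025]. They obtain the order $(\log n)^{d/2}/n$ for approximate least-squares estimators over finite Gaussian location mixtures in $\mathbb R^d$. Thus neither this order for least squares nor the use of Fourier decay to reach it is new here. They use a Fourier decomposition to bound a localized empirical process (their Lemma 8), and pass that bound to a general oracle inequality for bounded least-squares density estimation (their Theorem 32). Our proof needs neither the localization nor the general theorem. Their oracle inequality also carries a factor 2 on the approximation error, so it does not by itself give convergence to $Pf_0$ when the model is wrong.

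Our individual steps are classical. Bounding the loss of a convex least-squares estimator by $2\langle\text{noise},u\rangle-\|u\|^2$, where $u$ is the error, and then using $2ab-b^2\le a^2$, is standard in regression; see Bellec [2018, Proposition 2.1]. Computing integrated risk one frequency at a time goes back to Watson and Leadbetter [1963] for kernel estimators. The frequency cutoff $\sqrt{\log n}$ is that of the sinc-kernel estimator [Ibragimov, 2001; see Kim, 2014, Section 3]. The simplification comes from applying $2ab-b^2\le a^2$ at each frequency separately. After that, the non-linear estimator $\hat f_{NLP}$ can be analyzed as easily as a kernel estimator.

## 2 Theoretical Results

We write $\chi(\psi)(t)=\int e^{itx}\,\psi(dx)$ for the characteristic function of $\psi$. Proofs are collected in the appendix.

### 2.1 Uniform Continuity

Projection onto a closed convex subset of $L_2$ does not increase distances. This fact cannot be applied to $F_n$, whose sampling error is spread over all frequencies and has infinite $L_2$ norm. The following refinement shows that $P$ is nearly insensitive to high frequencies.

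**Lemma 2.1 (Contraction Inequality).** *Let $\psi_1,\psi_2$ be finite signed measures, and let $\delta(t)=|\chi(\psi_1)(t)-\chi(\psi_2)(t)|$. Then*

$$\|P\psi_1-P\psi_2\|_2^2\le\frac1{2\pi}\int_{\mathbb R}\min\left\{\delta(t)^2,\ 4\,\delta(t)\,e^{-t^2/2}\right\}dt. \tag{3}$$

Keeping only the second term of the minimum recovers Wager's Theorem 2.1 and Corollary 2.3.

**Corollary 2.2 (Stability).** *(a) Let $K$ be integrable with $\int K=1$, and let $K_b(x)=b^{-1}K(x/b)$. Then*

$$\lim_{b\downarrow0}\ \sup_{\psi\in\mathcal D}\|P(K_b*\psi)-P\psi\|_2=0.$$

*(b) Let $\psi_1,\psi_2$ be probability measures with finite means. Let $W$ be their Mallows distance, the infimum of $\mathbb E|Y_1-Y_2|$ over all couplings with $Y_j\sim\psi_j$. Then $\|P\psi_1-P\psi_2\|_2^2\le4W/\pi$.*

### 2.2 Rate of Convergence

When (3) is applied to the empirical and population distributions, $\delta(t)$ has mean square at most $1/n$ at every frequency. The two terms of the minimum then cross near $|t|=\sqrt{\log n}$, and this determines the rate.

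**Theorem 2.3 (Rate of Convergence).** *Let $X_1,\dots,X_n$ be drawn independently from any probability distribution $F_0$ on $\mathbb R$. For every $n\ge2$,*

$$\mathbb E\,\|\hat f_{NLP}-PF_0\|_2^2\le\frac1{\pi n}\left(\sqrt{\log n}+\frac4{\sqrt{\log n}}\right). \tag{4}$$

*Consequently, $n^{\frac1{2(1+\alpha)}}\|\hat f_{NLP}-PF_0\|_2\to0$ in probability for every $\alpha>0$. If $F_0$ has a density $f_0\in\mathcal E$, then $PF_0=f_0$.*

The case $f_0\in\mathcal E$ gives Wager's Theorem 2.5 without its tail condition, and also his Corollary 2.2.

The order in (4) is optimal. Kim [2014, Theorem 1.1] shows that, for some $c>0$ and all large $n$, every estimator has worst-case mean squared $L_2$ error at least $c\sqrt{\log n}/n$ over the probability densities in $\mathcal E$. So $\hat f_{NLP}$ attains the minimax rate, a point left open in Wager's paper. We do not use Kim's bound in any proof.

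### 2.3 Robustness and Other Noise Distributions

Theorem 2.3 does not assume that $F_0$ follows the Gaussian noise model. It therefore contains both the consistency statement and the rate statement of Wager's Theorem 2.6. The distribution $F_0$ need not have a mean, or even a density.

Wager also remarks that the rate (2) persists for any noise density whose derivatives are all bounded. Our argument covers this case too.

**Proposition 2.4 (Smooth Noise).** *Let $h$ be an infinitely differentiable probability density with $\|h^{(k)}\|_\infty<\infty$ for every $k\ge0$. Then (1), with $h$ in place of $\varphi$, defines a unique projection $P_h$. For every $0<p\le1$, the integral $I_p=\int|\chi(h)|^p$ is finite, and for every sampling distribution $F_0$,*

$$\mathbb E\,\|P_hF_n-P_hF_0\|_2^2\le\frac{4^pI_p}{2\pi}\,n^{-1+p/2}.$$

Taking $p<2\alpha/(1+\alpha)$ gives (2) for $P_h$.

We make no claim about Wager's further remark that $h\in L_2$ suffices for consistency. For unbounded $h$ the criterion $\Delta_{F_n}$ is unbounded below on the translates of $h$, so the estimator would need a different definition.

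## A Proofs

**Proposition A.1.** *For every finite signed measure $\psi$, the function $\Delta_\psi$ has exactly one minimizer on $\mathcal E$.*

*Proof.* Each $f\in\mathcal E$ satisfies $0\le f\le\|\varphi\|_\infty$ and $\int f\le1$, so $\Delta_\psi$ is finite and bounded below. Take a minimizing sequence $f_k=\varphi*G_k$. By Helly's selection theorem, we may assume that $G_k$ converges vaguely to some $G\in\mathcal D$. Since $\varphi$ is continuous and vanishes at infinity, $f_k\to f=\varphi*G$ pointwise. Bounded convergence gives $\langle\psi,f_k\rangle\to\langle\psi,f\rangle$, and Fatou's lemma gives $\|f\|_2^2\le\liminf\|f_k\|_2^2$. Hence $f$ is a minimizer.

Inequality (5) below is proved for arbitrary minimizers, and taking $\psi_1=\psi_2$ in it gives uniqueness. □

*Proof of Lemma 2.1.* Let $f_j=\varphi*G_j$ minimize $\Delta_{\psi_j}$ for $j=1,2$, and put $u=f_1-f_2$. By convexity, $f_1-su$ and $f_2+su$ lie in $\mathcal E$ for $0\le s\le1$. The derivatives of $\Delta_{\psi_1}(f_1-su)$ and $\Delta_{\psi_2}(f_2+su)$ at $s=0$ are therefore nonnegative, that is,

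$$\langle\psi_1-f_1,u\rangle\ge0\qquad\text{and}\qquad\langle f_2-\psi_2,u\rangle\ge0.$$

Adding these gives

$$\|u\|_2^2\le\langle\psi_1-\psi_2,u\rangle. \tag{5}$$

Let $v=|\chi(u)|$. Since $u=\varphi*(G_1-G_2)$, we have $v(t)\le2e^{-t^2/2}$. Thus $u$ is continuous and integrable with an integrable transform, and Fourier inversion holds at every point. Integrating the inversion formula against $\psi_1-\psi_2$ and using Fubini's theorem, we get

$$\langle\psi_1-\psi_2,u\rangle=\frac1{2\pi}\int\chi(u)\,\overline{\chi(\psi_1-\psi_2)}\,dt\le\frac1{2\pi}\int\delta v\,dt.$$

Combining this with (5) and Plancherel's identity,

$$\|u\|_2^2\ \le\ 2\langle\psi_1-\psi_2,u\rangle-\|u\|_2^2\ \le\ \frac1{2\pi}\int(2\delta v-v^2)\,dt.$$

The last integrand is at most $\delta^2$, because $(\delta-v)^2\ge0$. It is also at most $2\delta v\le4\delta e^{-t^2/2}$. □

*Proof of Theorem 2.3.* By (3) and dominated convergence, $\hat f_{NLP}$ is a continuous $L_2$-valued function of $(X_1,\dots,X_n)$, so the loss is measurable.

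Apply Lemma 2.1 with $\psi_1=F_n$ and $\psi_2=F_0$. For each $t$, $\chi(F_n)(t)$ is the average of the $n$ independent variables $e^{itX_j}$, which have modulus one and mean $\chi(F_0)(t)$. Hence $\mathbb E\,\delta(t)^2\le1/n$, and so $\mathbb E\,\delta(t)\le1/\sqrt n$. By Tonelli's theorem,

$$\mathbb E\,\|\hat f_{NLP}-PF_0\|_2^2\le\frac1{2\pi}\int_{\mathbb R}\min\left\{\frac1n,\ \frac{4e^{-t^2/2}}{\sqrt n}\right\}dt. \tag{6}$$

For $T>0$, use the first term on $|t|\le T$ and the second elsewhere. The right side of (6) is then at most

$$\frac T{\pi n}+\frac4{\pi\sqrt n}\int_T^\infty\frac tT\,e^{-t^2/2}\,dt=\frac T{\pi n}+\frac{4e^{-T^2/2}}{\pi T\sqrt n}.$$

The choice $T=\sqrt{\log n}$ gives (4). Convergence in probability follows from Markov's inequality, since $n^{1/(1+\alpha)}\sqrt{\log n}/n\to0$.

Finally, if $F_0$ has density $f_0\in\mathcal E$, then $\Delta_{F_0}(f)=\|f-f_0\|_2^2-\|f_0\|_2^2$, which is minimized at $f=f_0$. □

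This completes the proof of the main theorem.

*Proof of Corollary 2.2.* The right side of (3) is at most $(2/\pi)\int\delta(t)e^{-t^2/2}\,dt$.

In (a), we have $\delta(t)\le|\chi(K)(bt)-1|$. This bound does not depend on $\psi$, is at most $\|K\|_1+1$, and tends to zero with $b$ for each $t$. Dominated convergence gives the claim.

In (b), every coupling satisfies $\delta(t)\le\mathbb E|e^{itY_1}-e^{itY_2}|\le|t|\,\mathbb E|Y_1-Y_2|$. Hence $\delta(t)\le|t|W$, and the claim follows from $\int|t|e^{-t^2/2}\,dt=2$. □

*Proof of Proposition 2.4.* We first show that $I_p$ is finite. The density $r(x)=\int h(x+y)h(y)\,dy$ has characteristic function $|\chi(h)|^2$ and satisfies $\|r^{(k)}\|_\infty\le\|h^{(k)}\|_\infty$ for all $k$. Let $\varphi_b$ be the $\mathcal N(0,b^2)$ density. Differentiating the inversion formula for $\varphi_b*r$ a total of $2k$ times at zero gives

$$\frac1{2\pi}\int t^{2k}e^{-b^2t^2/2}\,|\chi(h)(t)|^2\,dt=\left|(\varphi_b*r^{(2k)})(0)\right|\le\|h^{(2k)}\|_\infty.$$

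Letting $b\downarrow0$, monotone convergence shows that $\int t^{2k}|\chi(h)|^2\,dt<\infty$ for every $k\ge0$. By Hölder's inequality,

$$I_p\le\left(\int(1+t^{2k})\,|\chi(h)|^2\,dt\right)^{p/2}\left(\int(1+t^{2k})^{-\frac p{2-p}}\,dt\right)^{1-p/2},$$

and this is finite for any integer $k\ge1/p$.

In particular $\chi(h)$ is integrable, so $h$ vanishes at infinity by Fourier inversion and the Riemann–Lebesgue lemma. The proofs of Proposition A.1, Lemma 2.1 and (6) now apply word for word, with $h$ in place of $\varphi$ and $|\chi(h)(t)|$ in place of $e^{-t^2/2}$. To finish, bound the integrand in (6) using $\min\{x,y\}\le x^{1-p}y^p$. □
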